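# A Fourth-Root Law for the Codebook Stability of Near-Optimal Prefix Codes under Random Deletions

Claude

*Autonomous unpublished manuscript*

## Abstract

Deleting a few symbols from a file can change its Huffman codebook, and with it much of the compressed file. We ask how much codebook stability can be bought with a mean excess of $\delta$ bits per symbol over the Huffman code. The file has length $L$ and a uniformly random type on $m$ letters, and $n$ symbols are deleted at random. For large $m$, $L\ge m\ln m$, $1\le n\le L/2$, and $\delta$ below an absolute constant, we show that the least possible probability of a codebook change is, up to absolute constants,

$$\min\Bigl\{1,\ \frac{m\sqrt n}{L}\min\{\sqrt n,\sqrt m,\delta^{-1/4}\}\Bigr\}.$$

The lower bound holds for every rule that maps histograms to prefix codes. The upper bound applies correlated sampling to the Huffman code of a subsample, and we do not claim that it is efficient. The case $\delta=0$ gives the exact order for Huffman coding itself. We also consider Euclidean and KL lattice quantizers and scalar companders, followed by any code construction with excess at most $1/10$. For a fixed quantizer, fixed large $m$, fixed $n$, and $L\to\infty$, they improve on plain Huffman coding by at most an absolute constant factor.

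## 1 Introduction

Synchronization and backup systems benefit when an edit to a file changes little of its compressed form. With a prefix code, this happens as long as the edited file keeps the same codebook. A compressor can make that more likely by accepting a code slightly longer than the Huffman code. This paper determines the rate of exchange.

Montanari and Mossel [1] and Varshney et al. [2] studied general models of compression under edits. Luo and Farnoud [3] compared the stability of several optimal Huffman constructions, and Luo et al. [4] proposed quantizing the empirical distribution first. The closest work is that of Luo, Gabrys, and Farnoud [5], whose source and deletion model we use. They analyzed the Euclidean Lattice Quantizer (ELQ) and the KL Quantizer (KLQ), and compared them by simulation with the compander of Adler et al. [6]. Their codebook guarantees come from the probability that the quantized distribution stays fixed. They do not bound what an arbitrary choice of codebook can achieve.

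Stability has also been studied for other discrete optimization problems. Beier and Vöcking [7] and Friedlander [8] bound the margin of an exact optimizer under random costs. Kumabe and Yoshida [9] bound the number of items that change in an approximate knapsack solution. We require the whole solution to stay the same, and we optimize over all approximate solvers. We know of no earlier determination of this trade-off for prefix codes, even for $\delta=0$.

**Table 1.** Probability that the codebook changes, capped at $1$, under the assumptions of Section 2.

| Rule | Prior | This paper |
|---|---|---|
| ELQ or KLQ, then Huffman | upper bound, at best of order $m^2(n+\sqrt m)/L$ [5, App. C] | $\gtrsim \frac mL\min\{n,\sqrt{nm}\}$ as $L\to\infty$, for excess $\le 1/10$ |
| Huffman | simulation in [5] | $\asymp\frac mL\min\{n,\sqrt{nm}\}$ |
| Best rule with excess $\delta\le\delta_0$ | none known to us | $\asymp\frac mL\min\{n,\sqrt{nm},\sqrt n\,\delta^{-1/4}\}$ |

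We prove upper bounds for the Huffman code (Theorem 5) and for codes with excess $\delta$ (Theorem 6), and a matching lower bound for all rules (Theorem 11). For example, let $L=m^2$. Every rule that outputs optimal codes changes its codebook with constant probability after $m$ deletions. With a small fixed excess $\delta$, the codebook can survive order $\sqrt\delta\,m^2$ deletions. Theorem 14 shows that lattice quantizers miss this gain in the long-file limit, because each of their cell facets involves only two letters. Table 1 summarizes the results.

The exponent $1/4$ has an informal explanation. Perturbing the counts by a relative amount $\eta$ affects only the fraction $\eta$ of letters that lie near a length threshold. This costs $\eta^2$ bits per symbol and leaves $m\eta$ relevant coordinates. The best rounding pays for the square root of that number.

Several ideas are borrowed. The square-root gain from correlated sampling comes from Raz [10] and Kindler et al. [11]. Bun et al. [12] use correlated sampling to make algorithms replicable. Our lower bound uses the coin representation of prefix codes due to Larmore and Hirschberg [13], and a subadditivity argument modeled on Kindler and O'Donnell [14].

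## 2 Preliminaries

A *code* is a vector $\ell$ of $m$ positive integers with $\sum_i2^{-\ell_i}=1$. We identify it with its canonical codebook. An incomplete code can be completed by a fixed procedure at no cost in length or stability. For a histogram $c\in\mathbb Z_{\ge0}^m$, let $\mathrm{OPT}(c)=\min_\ell\langle c,\ell\rangle$.

Draw a distribution from $\mathrm{Dir}(1,\dots,1)$, draw i.i.d. symbols $\xi_1,\xi_2,\dots$ from it, and let $C_t$ be the histogram of the first $t$. Then $C_t$ is uniform over histograms of sum $t$, and the next symbol is $i$ with probability $(C_{t,i}+1)/(t+m)$. By exchangeability, $(C_L,C_{L-n})$ describes a file before and after $n$ random deletions.

A *rule* $f$ maps histograms to codes. Its *excess* at length $t$ and its *change probability* are

$$e_t(f)=\tfrac1t\,\mathbb E[\langle C_t,f(C_t)\rangle-\mathrm{OPT}(C_t)],\qquad U(f)=\Pr[f(C_L)\ne f(C_{L-n})].$$

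Thus $1-U(f)$ is the codebook stability under deletions of [5]. Let $U^*(\delta)$ be the minimum of $U(f)$ subject to $e_L(f),e_{L-n}(f)\le\delta$. With the convention $0^{-1/4}=\infty$, put

$$\Phi(\delta)=\min\Bigl\{1,\frac{m\sqrt n}{L}\min\{\sqrt n,\sqrt m,\delta^{-1/4}\}\Bigr\}.$$

Throughout, $m$ exceeds a large absolute constant, $L\ge m\ln m$, and $1\le n\le L/2$. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide absolute constants. We write $\log$ for $\log_2$ and set $\mu=L/m$.

Counting histograms gives, for $k=k_1+\dots+k_j\le t$,

$$\Pr[C_{t,1}\ge k_1,\dots,C_{t,j}\ge k_j]=\prod_{l=1}^{m-1}\Bigl(1-\frac k{t+l}\Bigr).\tag{1}$$

For $t\ge m$, it follows that $\Pr[C_{t,i}\ge k]\le e^{-km/(4t)}$ and $\Pr[C_{t,i}=k]\le m/t$. Since $\mathrm{OPT}$ is concave and homogeneous and $\mathbb E[C_t/t\mid C_{t+1}]=C_{t+1}/(t+1)$,

$$\mathbb E\,\mathrm{OPT}(C_t)/t\ \text{ is nondecreasing in }t.\tag{2}$$

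A hypergeometric variable is distributed as a sum of independent Bernoulli variables [15]. If its variance is $v$, then its sixth central moment is $\lesssim v+v^3$ and its largest atom is $\lesssim v^{-1/2}$.

For $0<\kappa\le1$, let $h_\kappa(c)$ be the lexicographically first optimal code for the weights $c+\kappa\mathbf 1$. It is the unique optimal code for the *perturbed weights* $c+\kappa\mathbf 1+(\epsilon,\epsilon^2,\dots,\epsilon^m)$ when $\epsilon>0$ is small enough. Since $\sum_i\ell_i<m^2$ for every code, $h=h_{1/m^2}$ is optimal for $c$ itself. This is our Huffman rule.

The first lemma is a variant of the classical depth bound of Katona and Nemetz [16].

**Lemma 1.** *In an optimal tree for positive weights $x$, no node is lighter than a deeper node, and $\ell_i-\ell_j\le2+2\log^+(x_j/x_i)$.*

*Proof.* If a node were lighter than a deeper one, their subtrees would be disjoint, and exchanging them would lower the cost. In particular, a node weighs no more than the sibling of its parent. So weight at least doubles every two steps toward the root. If $\ell_i\ge\ell_j+2k+1$, the $2k$-th ancestor of $i$ is deeper than $j$, which gives $x_j\ge2^kx_i$. ∎

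For a histogram $c$ of sum $t$, define $B(c,\ell)=\frac1m\sum_i\ell_i-\frac1t\langle c,\ell\rangle$.

**Lemma 2.** *For $t\ge m$, the variable $B(C_t,h_\kappa(C_t))$ is nonnegative and has mean $\lesssim1+\frac mt\ln\frac1\kappa$.*

*Proof.* With $c=C_t$ and $\ell=h_\kappa(c)$,

$$mtB=\sum_{i,j}c_j(\ell_i-\ell_j)=\sum_{i<j}(c_j-c_i)(\ell_i-\ell_j)\ge0.$$

Put $\bar c=t/m$. Lemma 1 gives $\ell_i-\ell_j\le2+2\log^+\frac{c_j+1}{\bar c}+2\log^+\frac{\bar c}{c_i+\kappa}$. By the tail bound after (1), the first two terms contribute $O(1)$ to $\mathbb EB$. By the bound on atoms, the last contributes at most

$$\frac2{\bar c}\Bigl(\log\frac{\bar c}\kappa+\sum_{1\le k\le\bar c}\log\frac{\bar c}k\Bigr)\lesssim1+\frac1{\bar c}\ln\frac1\kappa.\qquad∎$$

## 3 Subsampled Huffman Codes

Fix $T\ge m$ and let $F=h_\kappa(C_T)$. For $t\ge T$, let $\nu_t$ be the conditional law of $F$ given $C_t$. This is the law of the code built from a random size-$T$ subsample of the file.

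### 3.1 Excess length and divergence

**Lemma 3 (Excess length).** *Let $m\le T\le L-m$ and $\kappa=(L-T)/(L+m)$. For $T\le t\le L$,*

$$\tfrac1t\,\mathbb E[\langle C_t,F\rangle-\mathrm{OPT}(C_t)]\lesssim\frac mT-\frac mL.$$

*Proof.* Let $q_z=(C_T+z\mathbf 1)/(T+mz)$ and $g(z)=\min_\ell\langle q_z,\ell\rangle$. Then

$$\langle q_z,\ell\rangle=\langle q_0,\ell\rangle+\frac{mz}{T+mz}B(C_T,\ell).$$

We have $\mathbb E[C_t/t\mid C_T]=q_z$ for $z=(t-T)/(t+m)\le\kappa$. Since $B(C_T,F)\ge0$, this gives $\mathbb E\langle C_t,F\rangle/t\le\mathbb Eg(\kappa)$. By (2), $\mathbb E\,\mathrm{OPT}(C_t)/t\ge\mathbb Eg(0)$.

Testing $g(z)$ with the code $h_{z/2}(C_T)$ gives $g(z)-g(z/2)\le\frac{mz}TB(C_T,h_{z/2}(C_T))$. Summing over $z=\kappa,\kappa/2,\dots$ and using Lemma 2,

$$\mathbb E[g(\kappa)-g(0)]\lesssim\frac{m\kappa}T\Bigl(1+\frac mT\ln\frac1\kappa\Bigr).$$

Finally, $\ln\frac1\kappa\le\frac{T+m}{L-T}\le\frac{2T}m$ and $\frac{m\kappa}T\le\frac mT-\frac mL$. ∎

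The next lemma is the main estimate for both upper bounds. It is proved in Appendix A.

**Lemma 4 (Divergence).** *Let $0<\kappa\le1$ and $\eta_t=(m/T-m/t)^{1/2}$. For $T+m\le t_1\le L$,*

$$\mathbb E\,D(\nu_{t_1}\|\nu_L)\lesssim\sum_{t=t_1+1}^L\frac{m^2}{t^2\eta_t}.$$

### 3.2 Stability of the Huffman code

**Theorem 5.** *The Huffman rule satisfies $U(h)\lesssim\frac mL\min\{n,\sqrt{nm}\}$.*

*Proof. Step 1 (one symbol).* Let $t\ge L/2$ and $i=\xi_{t+1}$. The optimum for the perturbed weights is unique, so $h(C_{t+1})_i<h(C_t)_i$ whenever the two codes differ. Therefore

$$\Pr[h(C_t)\ne h(C_{t+1})]\le\mathbb E[h(C_t)_i-h(C_{t+1})_i].$$

The right side equals

$$\frac{\mathbb E\,\mathrm{OPT}(C_t)}t+\frac m{t+m}\mathbb EB(C_t,h(C_t))-\frac{\mathbb E\,\mathrm{OPT}(C_{t+1})}{t+1},$$

which is $\lesssim m/L$ by (2), Lemma 2, and $L\ge m\ln m$. A union bound settles $n\le m$.

*Step 2 (concentration on one code).* Let $n>m$, $T=L-n$, and $F=h(C_T)$. Put $\Gamma_t=1-\mathbb E\|\nu_t\|_2^2$. By Step 1,

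$$\Gamma_{T+m}\le2\Pr[F\ne h(C_{T+m})]\lesssim m^2/L.$$

Since $\nu_L=\mathbb E[\nu_{T+m}\mid C_L]$, Pinsker's inequality and Lemma 4 give

$$\Gamma_L-\Gamma_{T+m}=\mathbb E\|\nu_{T+m}-\nu_L\|_2^2\lesssim\sum_{r=m+1}^n\frac{m^{3/2}}{L\sqrt r}.$$

Hence $\Gamma_L\lesssim m\sqrt{nm}/L$.

*Step 3 (identifying that code).* Condition on $C_L=c$. We claim that $\nu_L(\ell)\le1-1/304$ for each $\ell\ne h(c)$. The claim implies $U(h)\le304\,\Gamma_L$, which finishes the proof.

Build a tree for $\ell$ from the bottom, pairing the nodes of each level in order of their perturbed weights. By Gallager's sibling property [17], a tree is optimal if its nodes can be listed by weight with siblings adjacent. Since $\ell$ is not optimal for these weights, some node is lighter than a deeper one. Let $v\in\{-1,0,1\}^m$ be $1$ on the leaves of the deeper node, $-1$ on the leaves of the other, and $0$ elsewhere.

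If $F=\ell$, Lemma 1 reverses this comparison for the perturbed weights of $C_T$. The perturbation has total size below $1$. Hence $g:=\langle c,v\rangle\ge0$, and $F=\ell$ implies $\langle c-C_T,v\rangle\ge\max\{1,g\}$. The mean of $\langle c-C_T,v\rangle$ is $gn/L\le g/2$. So its centered version $V$ must be at least $1/2$.

Let $\sigma^2=\mathbb EV^2$. If $\sigma^2\le1/8$, Chebyshev's inequality gives $\Pr[V\ge1/2]\le1/2$. Otherwise, compare with sampling with replacement. This at most doubles the variance, since $n\le L/2$, and does not decrease the fourth central moment [18]. Thus $\mathbb EV^4\le12\sigma^4+8\sigma^2\le76\sigma^4$. By Hölder's inequality,

$$\Pr[V<0]\ge\frac{(\mathbb E|V|)^2}{4\sigma^2}\ge\frac{\sigma^4}{4\,\mathbb EV^4}\ge\frac1{304}.\qquad∎$$

### 3.3 Correlated sampling

Any finite family of distributions on a finite set can be sampled jointly so that any two samples differ with probability at most twice the total variation distance between their laws [19].

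**Theorem 6 (Upper bound).** *For $0\le\delta\le1$, we have $U^*(\delta)\lesssim\Phi(\delta)$.*

*Proof.* Let $\eta=a\sqrt\delta$, where $a\le1/2$ is a small absolute constant. If $\eta<\max\{1/n,1/m\}$ or $m^2n>L^2\eta/8$, the rule $h$ suffices by Theorem 5. Otherwise, both $m^2/L^2$ and $mn/L^2$ are at most $\eta^2/8$.

Define $T_0$ by $m/T_0=\eta^2+m/L\le\eta$, and let $T=\lceil T_0\rceil\ge m$. Rounding lowers $m/T_0$ by at most $m/T_0^2\le\eta^2/4$. For $L-n\le t\le L$, we also have $m/t-m/L\le\eta^2/4$. Hence $\eta^2/2\le\eta_t^2\le\eta^2$, and

$$t-T=\frac{t\,\eta_t^2}{m/T}\ge\frac18\min\Bigl\{L,\frac{\eta^2L^2}m\Bigr\}\ge m.$$

Take $\kappa$ as in Lemma 3. Jointly sample a code $f(c)$ from the subsample law of each histogram $c$ of sum $L$ or $L-n$. By Lemma 3, both excesses of this random rule have mean $\lesssim\eta^2$. By Pinsker's inequality and Lemma 4,

$$\mathbb E\,U(f)\lesssim\sqrt{\mathbb E\,D(\nu_{L-n}\|\nu_L)}\lesssim\frac mL\sqrt{\frac n\eta}.$$

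By Markov's inequality, some realization of $f$ has all three quantities at most four times their means. For small $a$, its excesses are at most $\delta$. ∎

## 4 Lower Bound for All Rules

We first show that a near-optimal code must distinguish counts on the two sides of a threshold. We then show that deletions often hide this distinction. In this section $c=C_L$.

### 4.1 The length threshold

Following [13], give each letter $i$ a *coin* $(i,k)$ for every $k\ge1$, with width $2^{-k}$ and value $c_i$. A code $\ell$ corresponds to the set $\{(i,k):k>\ell_i\}$. This set has width $1$, and the coins missing from it have total value $\langle c,\ell\rangle$.

Conversely, suppose a set of width at most $1$ misses $\ell'_i<\infty$ coins of each letter $i$. Then $\sum_i2^{-\ell'_i}\le1$, so its missing value is at least $\mathrm{OPT}(c)$.

Let $k_0=\lceil\log m\rceil$ and $u=2^{-k_0}$. For $x>0$, let $G(x)=\{(i,k):2^{k-k_0}c_i\ge x\}$, and let $K(x)$ be its width. Letter $i$ contributes between $\min\{1,uc_i/x\}$ and $2uc_i/x$ to $K(x)$. Hence the *threshold*

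$$\tau=\max\{x:K(x)\ge1\}$$

lies in $[\mu/2,2\mu]$. The following lemma is proved in Appendix B.

**Lemma 7 (Counts near the threshold).** *There is an absolute constant $A_0\ge2$ with the following property. Let $d_0=A_0(1+\mu/m)$ and $d_0\le w\le\mu/100$. With probability at least $1/2$:*

*(a) for every $d\in[d_0,\mu/32]$, each of $(\tau-4d,\tau-d)$ and $(\tau+d,\tau+4d)$ contains the counts of $\gtrsim md/\mu$ letters;*

*(b) $K(\tau)-1\lesssim d_0/\mu$;*

*(c) $[\tau-w,\tau+w]$ contains the counts of $\lesssim mw/\mu$ letters.*

Call letter $i$ *misplaced* by $\ell$ if exactly one of $c_i\ge\tau$ and $\ell_i<k_0$ holds.

**Lemma 8 (Rigidity).** *If (a) and (b) hold and $\langle c,\ell\rangle=\mathrm{OPT}(c)+\Delta$, then*

$$\sum_{i\text{ misplaced}}|c_i-\tau|\le\Delta+O(md_0^2/\mu).$$

*Proof.* Let $S$ be the coin set of $\ell$, and let $G=G(\tau)$. List $S\setminus G$ by decreasing width. Widths are powers of two, so after the coins of width at least $u$, the partial sums skip no multiple of $u$. Hence some finite initial segment contains all those coins, has width in $u\mathbb Z$, and leaves a remainder of width at most $u$. Remove this segment from $S$, and add the analogous segment of $G\setminus S$.

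The new set agrees with $G$ on coins of width $u$. Its width lies in $1+u\mathbb Z$ and is within $u$ of $K(\tau)$. By (b), adding or removing $O(md_0/\mu)$ coins of width $u$ restores width $1$. By (a), these coins can be chosen with $|c_i-\tau|\lesssim d_0$. Call the result $S'$.

Define the *reduced value* of $(i,k)$ as $c_i-\tau2^{k_0-k}$. It is nonnegative exactly on $G$. Since $S$ and $S'$ have equal width, the gain in value from $S$ to $S'$ equals the gain in reduced value. The first exchange gains at least the sum in the statement, and the repair loses $O(md_0^2/\mu)$. The total gain is at most $\Delta$. ∎

### 4.2 Moves hidden by deletions

Consider $N$ symbols on two letters, $x$ of them equal to the first letter. Let $P_x$ be the law of the first letter's count after $r$ random deletions.

**Lemma 9 (Common output).** *Fix $0<\theta\le1/3$. For each integer $r_0\ge1$ there is an integer $s\gtrsim_\theta\sqrt{r_0}$ with the following property. Let $r\ge r_0$ and $N\ge2r_0$. Let $(X,X')$ be an exchangeable pair in $[\theta N,(1-\theta)N]$ with $|X-X'|\le s$. Independently, let $X''=X'$ with probability $\theta$, and $X''=X$ otherwise. Then one variable $Y$ can have law $P_X$ given $X$ and law $P_{X''}$ given $X''$.*

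*Proof.* We first find $s$ such that $\mathrm{TV}(P_x,P_{x'})\le1-\theta$ for inputs in this range at distance at most $s$. Further deletions cannot increase total variation. For $r=1$, both $P_x$ and $P_{x+1}$ put mass at least $\theta$ on $x$. So $s=1$ always works.

For $r=r_0$, these two laws have a monotone likelihood ratio and can be coupled to differ by $0$ or $1$. Their distance is therefore at most the largest atom of $P_x$, which is $\lesssim_\theta r_0^{-1/2}$. The triangle inequality gives the required $s$.

Choose measures $Q_{xx'}=Q_{x'x}\le\min\{P_x,P_{x'}\}$ of mass $\theta$. When the move to $X'$ is selected, draw $Y$ from $Q_{XX'}/\theta$. Otherwise draw it from $(P_X-\mathbb E[Q_{XX'}\mid X])/(1-\theta)$. Then $Y$ has law $P_X$ given $X$, and the joint law is symmetric in $X$ and $X''$. ∎

We obtain exchangeable pairs by reflection. Identify an interval of $q$ integers with $\{0,\dots,q-1\}$. Let $\mathrm{fold}$ map both $z$ and $-1-z$ in $\mathbb Z_{2q}$ to $z$, for $0\le z<q$. If $Z$ is uniform on $\mathbb Z_{2q}$, then $X=\mathrm{fold}(Z)$ and $X'=\mathrm{fold}(Z+v)$ are uniform, exchangeable, and at distance at most $v$. The function $\varphi(x)=\sin\bigl(\pi(x-\frac{q-1}2)/q\bigr)$ satisfies

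$$\mathbb E[\varphi(X')\mid X]=\cos(\pi v/q)\,\varphi(X).\tag{3}$$

**Lemma 10 (Isoperimetry).** *Let $X=(X_e)$ have independent coordinates, and let $Y$ be obtained by sending them through independent channels. Let $f$ be a function of $X$, and let $\gamma>0$. Suppose that each of $J\ge1$ distinguished coordinates has these properties:*

- *its channel is as in Lemma 9, with $N_e\ge2r_0$ symbols and at least $r_0$ deletions;*
- *$X_e$ is uniform on an interval of $q_e\in[w/8,w]$ integers inside $[N_e/3,2N_e/3]$;*
- *$\mathbb E[\sigma_e(f(X))\varphi_e(X_e)]\ge\gamma$ for some function $|\sigma_e|\le1$, where $\varphi_e$ is the function in (3) for this interval.*

*Then every function $g$ satisfies*

$$\Pr[f(X)\ne g(Y)]\gtrsim\gamma^2\min\{1,\sqrt{r_0J}/w\}.$$

*Proof.* Call this probability $\varepsilon$. Select each distinguished coordinate independently with probability $1/3$. Write $X_e=\mathrm{fold}(Z_e)$, and define $X^{(v)}$ by replacing $Z_e$ with $Z_e+v$ on the selected coordinates.

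If $|v-v'|\le s$, Lemma 9 gives $X^{(v)}$ and $X^{(v')}$ a common output. Their values under $f$ then differ with probability at most $2\varepsilon$. Thus

$$\Pr[f(X)\ne f(X^{(v)})]\le2\lceil v/s\rceil\varepsilon.\tag{4}$$

Take $v=\lceil w/(8\sqrt J)\rceil\le q_e$. With sums over the distinguished coordinates, define

$$V=\sum_e\sigma_e(f(X))\bigl(\varphi_e(X_e)-\varphi_e(X_e^{(v)})\bigr),\qquad\Lambda=\frac13\sum_e\Bigl(1-\cos\frac{\pi v}{q_e}\Bigr).$$

Then $\Lambda\asymp Jv^2/w^2\gtrsim1$, and (3) gives $\mathbb EV\ge\gamma\Lambda$. Given $X$, the summands of $V$ are independent and of size $O(v/w)$, and $|\mathbb E[V\mid X]|\le\Lambda$. Hence $\mathbb EV^2\lesssim\Lambda^2$.

On the event $f(X)=f(X^{(v)})$, exchanging $X$ and $X^{(v)}$ negates $V$. So that event contributes nothing to $\mathbb EV$. By Cauchy–Schwarz, the left side of (4) is at least $(\mathbb EV)^2/\mathbb EV^2\gtrsim\gamma^2$. Since $\lceil v/s\rceil\lesssim1+w/\sqrt{r_0J}$, the result follows. ∎

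### 4.3 The fourth-root law

**Theorem 11 (Lower bound).** *There is an absolute constant $\delta_0>0$ such that every rule with $e_L(f)\le\delta\le\delta_0$ has $U(f)\gtrsim\Phi(\delta)$.*

*Proof.* Let $A$ be a large absolute constant, and set

$$w=\bigl\lceil\min\{\mu/200,\ A(d_0+\sqrt\delta\,\mu+\mu/n)\}\bigr\rceil,\qquad M=mw/\mu.$$

For large $m$ and small $\delta_0$, we have $A(d_0+\sqrt\delta\mu)\le w\le\mu/100$ and $M\min\{1,n/m\}\gtrsim1$. Let $\Delta=\langle c,f(c)\rangle-\mathrm{OPT}(c)$, so that $\mathbb E\Delta\le\delta L$.

*Step 1 (a product structure).* Divide the line into intervals of length $w$, with a uniformly random integer offset. Let $I=[x_0,x_0+w)$ be the one containing $\tau$. Match the letters with counts in $I$ uniformly at random, leaving at most one unmatched. Let $W$ record $I$, the matching, the total count $N_e$ of each pair $e$, and all counts outside the pairs.

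The condition $\tau\in I$ says that $K(x_0)\ge1>K(x_0+w)$. Since $w\le x_0$, moving counts within $I$ changes neither of these widths. Given $W$, the first counts $X_e$ of the pairs are therefore independent. Each is uniform on the integers $x$ with $x,N_e-x\in I$. These form an interval of $q_e\le w$ points, centered at $N_e/2$ and contained in $[N_e/3,2N_e/3]$.

Call $e$ *eligible* if $q_e\ge w/8$ and the number of letters in $I$ obeys the bound in Lemma 7(c). Eligibility is determined by $W$, and there are always $O(M)$ eligible pairs.

*Step 2 (the code reveals many splits).* For $e=(i,j)$, put $\sigma_e(\ell)=\mathrm{sign}(\ell_j-\ell_i)$. Here $\varphi_e(X_e)=\sin\frac{\pi(c_i-c_j)}{2q_e}$, which has the sign of $c_i-c_j$. Let $\Sigma$ be the sum of $\sigma_e(f(c))\varphi_e(X_e)$ over eligible pairs.

A negative term has size $O(|c_i-c_j|/w)$, and swapping the two codewords saves at least $|c_i-c_j|$ bits. So the negative terms have total size $O(\Delta/w)$.

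With probability at least $1/6$, conclusions (a)–(c) hold and $[\tau-w/4,\tau+w/4]\subset I$. On this event, $I$ contains $O(M)$ letters, and on each side of $\tau$ there are $\gtrsim M$ letters at distance between $w/16$ and $w/4$. In expectation, the matching forms $\gtrsim M$ pairs from two such letters on opposite sides.

Each of these pairs is eligible and contributes at least $1/8$ to $\Sigma$, unless one of its letters is misplaced. By Lemma 8, there are $O((\Delta+md_0^2/\mu)/w)$ exceptions. Hence, for an absolute $a>0$ and large enough $A$,

$$\mathbb E\Sigma\ge aM-O\Bigl(M\,\frac{\delta\mu^2+d_0^2}{w^2}\Bigr)\ge\frac{aM}2.$$

There are $O(M)$ terms, each at most $1$. It follows that with probability $\gtrsim1$ over $W$, there are $\gtrsim M$ eligible pairs with $\mathbb E[\sigma_e\varphi_e\mid W]\ge\gamma$, where $\gamma>0$ is absolute. Fix such a $W$, and call these pairs *good*.

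*Step 3 (the deletions).* Given $W$, the numbers of deletions in the pairs and in the remaining letters form a multivariate hypergeometric vector, independent of $(X_e)$. Let $r_0=\lceil n/(4m)\rceil$. Since $N_e\ge\mu/2\ge2r_0$, the Paley–Zygmund inequality shows that a pair receives at least $r_0$ deletions with probability $\gtrsim\min\{1,n/m\}$.

Let $J$ count the good pairs that do so. These events are negatively correlated [20], so $\mathrm{Var}\,J\le\mathbb EJ$. Since $\mathbb EJ\gtrsim1$, with probability $\gtrsim1$ we have $J\gtrsim M\min\{1,n/m\}$. In that case $r_0J\gtrsim nw/\mu$.

Condition on all the deletion numbers, apply Lemma 10 with $g(Y)=f(C_{L-n})$, and average. This gives

$$U(f)\gtrsim\min\bigl\{1,\sqrt{n/(\mu w)}\bigr\}.$$

Finally, $w\lesssim\max\{1,\mu/m,\sqrt\delta\mu,\mu/n\}$. The last three terms give the three terms of $\Phi$. The first gives $\min\{1,\sqrt{n/\mu}\}\ge\min\{1,n/\mu\}\ge\Phi(\delta)$. ∎

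Theorems 5, 6, and 11 together answer the question.

**Corollary 12.** *For large $m$, $L\ge m\ln m$, $1\le n\le L/2$, and $0\le\delta\le\delta_0$,*

$$U^*(\delta)\asymp\Phi(\delta)\qquad\text{and}\qquad U(h)\asymp\Phi(0).$$

Thus an excess improves the order of the change probability only when $\delta$ is much larger than $1/\min\{n,m\}^2$.

## 5 Lattice Quantizers and Companders

**Definition 13.** A rule is *pairwise* if it depends only on the signs of finitely many affine functions of the type $c/\sum_ic_i$, each involving at most two coordinates.

KLQ cells are determined by comparisons between adjacent lattice points [5, Lemma 9]. The proof uses only separable convexity, so it also applies to ELQ. Each such comparison involves two coordinates. Hence ELQ and KLQ, with ties broken by a fixed order and followed by any deterministic code construction, give pairwise rules for every lattice spacing and offset. Scalar companders do as well.

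**Theorem 14.** *Fix a large $m$, an integer $n\ge1$, and a pairwise rule $f$ with $\limsup_{L\to\infty}e_L(f)\le1/10$. Then, with an absolute implied constant,*

$$\liminf_{L\to\infty}L\,U(f)\gtrsim m\min\{n,\sqrt{nm}\}.$$

*Proof.* In this proof only, $O(\cdot)$ and $o(\cdot)$ may depend on $f$, $m$, and $n$. Let $H_2$ be the binary entropy. Since $\int_0^1(1-H_2)=1-\frac1{2\ln2}>0.278$, we can fix $\theta\le1/3$ with $\int_\theta^{1-\theta}(1-H_2)>0.27$.

Pair the letters as $(1,2),(3,4),\dots$, with totals $N_e$. By (1), there is an absolute $A$ such that pairs with $N_e\in[\mu/A,A\mu]$ carry an expected fraction at least $7/8$ of the file. Let $r_0=\lceil n/(2Am)\rceil$, and take $s$ from Lemma 9.

*Step 1 (the code varies along many lines).* The *$e$-line* through $c$ consists of the histograms of sum $L$ that agree with $c$ outside $e$. Its *middle* is the part where the first count lies in $[\theta N_e,(1-\theta)N_e]$. Call the line *active* if its middle contains two runs of $s$ consecutive points on which $f$ takes different constant values. Every line splits into $O(1)$ runs of constant signs. So on the middle of an inactive line, $f$ is constant apart from $O(1)$ points.

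Let $p=c/L$ and $q_i=2^{-f(c)_i}$. The redundancy $D(p\|q)$, in bits, is at least the sum over $e$ of $N_e/L$ times the divergence between the conditional laws of $p$ and $q$ on $e$. On a long inactive line, that divergence averages at least $0.27$, because the best constant split is $(1/2,1/2)$.

The Huffman redundancy is at most $\max_ip_i+0.087$ [17]. For large $m$ and $L$, it follows that $\mathbb ED(p\|q)\le0.2$. So inactive pairs carry an expected fraction at most $3/4$ of the file. The expected number of active pairs with $N_e\in[\mu/A,A\mu]$ is therefore $\gtrsim m$.

*Step 2 (moving one pair).* For each $e$, define a histogram $c^e$ as follows. Suppose the $e$-line is active, $N_e\in[\mu/A,A\mu]$, $c$ lies in the middle, and $e$ receives at least $r_0$ deletions. Then, with probability $\theta$, apply the reflected shift by $s$ within the middle. In all other cases let $c^e=c$. By Lemma 9, $c$ and $c^e$ can share one histogram after deletion, each with the correct joint law.

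On an active line, each residue class modulo $s$ contains two middle points at distance $s$ with different codes. Hence

$$\sum_e\Pr[f(c)\ne f(c^e)]\gtrsim m\min\Bigl\{1,\frac nm\Bigr\}\frac s\mu\gtrsim\frac mL\min\{n,\sqrt{nm}\}.\tag{5}$$

*Step 3 (the contributions add).* Keep one defining function for each distinct hyperplane of the rule. Let $V_e$ be the event that $c/L$ is within $2s/L$ of a hyperplane whose function involves a letter of $e$.

If $f(c)\ne f(c^e)$, both histograms satisfy $V_e$, and one of them changes its code under the shared deletion. So the $e$-th term of (5) is at most $2\Pr[f(C_L)\ne f(C_{L-n}),\,V_e]$. Outside an event of probability $O(L^{-2})$, the type is this close to at most one hyperplane, and then at most two events $V_e$ occur. The sum in (5) is thus at most $4U(f)+O(L^{-2})$. ∎

By Theorem 5, these rules gain at most a constant factor over plain Huffman coding in this limit. By Theorem 6, unrestricted rules with the same excess budget gain a factor of order $\sqrt{\min\{n,m\}}$. This does not conflict with the simulations in [5], which have $m=20$ and can reflect constant factors.

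## 6 Conclusion

For uniformly random types on large alphabets and random deletions, we determined the best codebook stability at each small excess length, up to constants. When $n\ge m$ and $m^{-2}\le\delta\le\delta_0$, the change probability is proportional to $\delta^{-1/4}$ until it saturates. In the long-file limit, rules built from two-letter comparisons cannot attain this gain. Our construction samples from a distribution on exponentially many codes, and whether a polynomial-time rule can match it remains open.

## Appendix A. Proof of Lemma 4

The chain $F,C_T,C_{T+1},\dots$ is Markov, so

$$\mathbb E\,D(\nu_{t_1}\|\nu_L)=H(F\mid C_L)-H(F\mid C_{t_1})=\sum_{t=t_1+1}^LI(F;\xi_t\mid C_t).$$

Fix $t$ and put $r=t-T\ge m$. Since $\min\{r,T\}\asymp rT/t$, it suffices to prove

$$I(F;\xi_t\mid C_t)\lesssim\frac{m^{3/2}\sqrt{\min\{r,T\}}}{rt}.\tag{6}$$

*Step 1 (reduction to pairs).* Let $p=C_t/t$ and $R=C_t-C_T$. We consider only letters with $p_i>0$. Given $(F,C_t)$, the symbol $\xi_t$ equals $i$ with probability $p_i(1+z_i)$, where $1+z_i=\mathbb E[R_i\mid F,C_t]/(rp_i)$.

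The function $\psi(z)=(1+z^2)^{3/4}-1$ is convex and at most $\min\{z^2,|z|^{3/2}\}$. Also $(1+z)\ln(1+z)-z\lesssim\psi(z)$ for $z\ge-1$. Since $\sum_ip_iz_i=0$, Jensen's inequality gives

$$I(F;\xi_t\mid C_t)\lesssim\mathbb E\sum_ip_i\psi(z_i)\le\sum_{i\ne j}\mathbb E[p_ip_j\psi(z_i-z_j)].\tag{7}$$

Fix $i\ne j$, and write

$$N=C_{t,i}+C_{t,j},\quad S=C_{T,i}+C_{T,j},\quad\rho=N-S,\quad\lambda=\frac\rho N,\quad a=\frac{rN}t.$$

Also let $\beta=C_{t,i}/N$, $\alpha=\beta(1-\beta)$, and $Z=C_{T,i}$. Given $C_t$ and the coordinates of $C_T$ outside $\{i,j\}$, the variable $Z$ is hypergeometric. Its mean is $y=\beta S$ and its variance is $v=S\alpha\rho/(N-1)\le2S\alpha\lambda$.

Let $Z'$ be a conditionally independent copy, and let $F'$ be the resulting code. Then

$$a\alpha(z_i-z_j)=\mathbb E[y-Z\mid F,C_t]=\mathbb E[(Z'-Z)\mathbf 1_{F\ne F'}\mid F,C_t],$$

because the contribution of $F=F'$ vanishes by symmetry. Apply Jensen's inequality again. Since $p_ip_j=a^2\alpha/r^2$ and $Z-Z'$ is an integer,

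$$\mathbb E[p_ip_j\psi(z_i-z_j)]\le\frac1{r^2}\,\mathbb E\Bigl[\frac{(Z-Z')^2}\alpha\min\{1,\sqrt{a\alpha}\}\,\mathbf 1_{F\ne F'}\Bigr].\tag{8}$$

*Step 2 (few changes along a line).* Now condition only on the coordinates of $C_T$ and $C_t$ outside $\{i,j\}$. This fixes $N,S,\rho,\lambda,a$ and leaves $C_{t,i}$ uniform on $\{0,\dots,N\}$. We may assume $S\ge1$. The code $F$ is a function of $Z$. Call $b\in\{1,\dots,S\}$ a *cut* if the codes at $b-1$ and $b$ differ, and put $b^*=\min\{b,S+1-b\}$.

Uniqueness of the perturbed optimum implies that $F_i-F_j$ strictly decreases at each cut. For an integer $z\ge1$ and $z\le Z\le S-z$, Lemma 1 gives $|F_i-F_j|\le2+2\log\frac{S+1}z$. So at most $4+4\log\frac{S+1}z$ cuts have $b^*>z$, and at most two have $b^*=1$. Summing over dyadic ranges,

$$\sum_{\text{cuts }b}\sqrt{b^*}\lesssim\sqrt S.\tag{9}$$

*Step 3 (one cut).* If $F\ne F'$, some cut separates $Z$ from $Z'$. Consider a cut with $b=b^*$. The other case follows by exchanging $i$ and $j$. Put $x=|y-b|$ and $\omega=\sqrt{1+\lambda b}$.

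If $Z<b\le Z'$, one of $Z,Z'$ is at distance at least $x$ from $y$. The second and sixth moments give

$$\mathbb E[(Z-Z')^2\mathbf 1_{Z<b\le Z'}\mid C_{t,i}]\lesssim v\Bigl(\frac{1+v}{1+v+x^2}\Bigr)^2\lesssim\frac v{(1+x/\omega)^2}.$$

The last step uses $1+v\le1+2\lambda y\le2(\omega^2+x)$. Moreover, $\alpha\le y/S$ and $\omega\le\sqrt2\,b$, so

$$\min\{1,\sqrt{a\alpha}\}\lesssim\min\{1,\sqrt{ab/S}\}\,(1+x/\omega)^{1/2}.$$

The possible values of $y$ have spacing $S/N\le1\le\omega$. Hence the mean of $(1+x/\omega)^{-3/2}$ is $\lesssim\omega/S$. Since $v/\alpha\le2S\lambda$, this cut contributes to the expectation on the right of (8) at most a constant times

$$\lambda\omega\min\{1,\sqrt{ab/S}\}\le\lambda\sqrt{b/S}\,\bigl(\sqrt{\min\{S,a\}}+\sqrt{\lambda S}\bigr).$$

We have $\lambda S\le\min\{S,\rho\}$. By (9), the right side of (8) is therefore

$$\lesssim r^{-2}\,\mathbb E\bigl[\lambda\sqrt{\min\{S,a+\rho\}}\bigr].\tag{10}$$

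*Step 4 (averaging).* If $T\le r$, use $\lambda\le1\le2r/t$ and $\mathbb ES=2T/m$. If $T>r$, note that given $C_t$, the variable $\rho$ has mean $a$ and variance at most $a$. Cauchy–Schwarz then gives

$$\mathbb E[\lambda\sqrt{a+\rho}\mid C_t]\le\frac{\sqrt{a(2a^2+a)}}N=\frac rt\sqrt{2a+1},$$

where $\mathbb Ea=2r/m\ge2$. In both cases, the expectation in (10) is $\lesssim\frac rt\sqrt{\min\{r,T\}/m}$. Summing over the pairs in (7) proves (6). ∎

## Appendix B. Proof of Lemma 7

*Step 1 (lower bounds on density).* Pair the letters as $(1,2),(3,4),\dots$. Call a pair *high at $x$* if both counts exceed $x$ and their sum lies in $(5x/2,3x)$. Call it *low at $x$* if both counts are below $x$ and their sum lies in $(3x/2,7x/4)$. The counts then lie in $(x,2x)$ or $(x/2,x)$, respectively.

By (1), any four coordinates of $c/\mu$ converge to independent exponentials as $m\to\infty$, uniformly over $L\ge m\ln m$. By Chebyshev's inequality, the fraction of scaled pairs in a fixed square converges in probability to a positive constant. For $x\in[\mu/2,2\mu]$, each of the two scaled regions contains a square from a fixed finite family. So with probability tending to $1$, there are $\gtrsim m$ high pairs and $\gtrsim m$ low pairs at $\tau$.

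Condition on $\tau$, on which pairs are high or low at $\tau$, on their sums, and on all other counts. Resplitting such a pair within its region changes neither $K(\tau)$ nor the right limit $K(\tau+)$, so it preserves $\tau$. The first counts of these pairs are therefore independent and uniform on the integers of intervals of length at most $\tau$. These intervals contain $(\tau,3\tau/2]$ for high pairs and $[3\tau/4,\tau)$ for low pairs.

For $2\le d\le\mu/16$, the number of these first counts in $(\tau+d,\tau+2d)$ is a sum of independent indicators with mean $\gtrsim md/\mu$. It falls below half its mean with probability $\lesssim\mu/(md)$. The same holds for $(\tau-2d,\tau-d)$. Over $d=d_0,2d_0,4d_0,\dots$, the failure probabilities sum to $O(1/A_0)$.

Each interval in (a) contains one of these dyadic intervals. Let $\mathcal A$ be the event that (a) holds and $\max_ic_i\le\mu\sqrt m$. For large $A_0$ and $m$, we obtain $\Pr[\mathcal A]\ge3/4$.

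*Step 2 (upper bounds on density).* We show that, for $0\le z\le\mu/100$,

$$\mathbb E\bigl[\bigl(K(\tau-z)-K((\tau+z)+)\bigr)\mathbf 1_{\mathcal A}\bigr]\lesssim\frac{z+d_0}\mu.\tag{11}$$

Fix a letter $i$ and any other letter $j$, and put $N=c_i+c_j$. Let $\tau'$ be the threshold computed without the coins of $i$ and $j$, with $\tau'=0$ if none exists. For $x\ge\mu/4$, these two letters contribute at most $8N/L$ to $K(x)$.

On $\mathcal A$, property (a) gives $K(\tau-4d)-1\gtrsim d/\mu$ for $d_0\le d\le\mu/32$. Taking $d$ of order $d_0+N/m$ yields

$$0\le\tau-\tau'\lesssim d_0+N/m.$$

Letter $i$ contributes $O(c_i/L)$ to the difference in (11). On $\mathcal A$, it contributes only if $|2^kc_i-\tau'|\le R$ for some $k\in\mathbb Z$, where $R=z+O(d_0+N/m)$. Also $\tau'\ge\mu/3$ and $R\le\mu/10$ on $\mathcal A$.

Given all counts outside $\{i,j\}$, the values $N,\tau',R$ are fixed and $c_i$ is uniform on $\{0,\dots,N\}$. When $\tau'\ge\mu/3$ and $R\le\mu/10$, the values of $c_i$ that can contribute have sum

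$$\lesssim\sum_{k:\,2^{-k}\mu\lesssim N}2^{-k}\mu\,(1+2^{-k}R)\lesssim N+N^2R/\mu.$$

So letter $i$ contributes $\lesssim\mathbb E[1+NR/\mu]/L\lesssim(z+d_0)/L$ in expectation. Summing over $i$ gives (11).

Markov's inequality with $z=0$ gives (b), since $K(\tau+)<1$. With $z=w$ it gives (c), since each count in $[\tau-w,\tau+w]$ contributes at least $u\ge1/(2m)$. Choose the constants so that each fails on a part of $\mathcal A$ of probability at most $1/8$. ∎
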